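\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assu}{Assumption}[section]
\def\RR{\mathbb R}
\def\BE{\mathbb E}
\def\EE{\mathcal E}
\def\XX{\mathcal X}
\def\TT{\mathcal T}
\def\PP{\mathcal P}
\def\OV{\overline V}
\def\oxi{\overline\xi}
\def\OG{\widehat\Gamma}
\def\va{v_{\alpha,\EE}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dist}{dist}

\title{Consensus-Based Optimization on Hypersurfaces:\\ Well-Posedness and Mean-Field Limit from One Contraction Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fornasier, Huang, Pareschi and S\"unnen proved that Consensus-Based Optimization with $N$ particles on a compact hypersurface is well posed, and that its mean square distance from the mean-field dynamic is of order $1/N$. We give a short proof under the same assumptions. The unknown is the path of the consensus point. For the particle system this path is the fixed point of a map which contracts by a factor $1/2$, for every $N$. The mean-field path solves the same fixed point equation up to the sampling error of $N$ independent variables, and the theorem follows with explicit constants.
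\end{abstract}

\section{Introduction}

Many methods of global optimization let a population of agents explore the domain and share what they find. Consensus-Based Optimization (CBO), proposed and analyzed in Refs.~\cite{PTTM,CCTT}, is a method of this kind whose convergence can be studied through a mean-field equation. To transfer such results to finitely many agents, one needs a quantitative mean-field limit. Fornasier, Huang, Pareschi and S\"unnen \cite{FHPS} obtained one for the constrained problem
\[
\min_{v\in\Gamma}\EE(v)\,,
\]
and the purpose of this paper is to simplify its proof.

We keep their setting. The set $\Gamma\subset\RR^d$ is a connected smooth compact hypersurface. Its signed distance function $\gamma$, with $|\gamma|=\dist(\cdot,\Gamma)$, is of class $\mathcal C^3$ on an open neighborhood $\OG$ of $\Gamma$. On $\OG$ one then has $|\nabla\gamma|=1$, and $P=I-\nabla\gamma\nabla\gamma^T$ is an orthogonal projection. Given $\alpha,\lambda,\sigma>0$, the consensus point of a probability measure $\mu$ is
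\[
\va(\mu)=\frac{\int v\,e^{-\alpha\EE(v)}\,d\mu(v)}{\int e^{-\alpha\EE(v)}\,d\mu(v)}\,,
\]
and a particle at $v$ attracted by a point $m$ has the drift and diffusion coefficients
\begin{equation}\label{coef}
\begin{aligned}
b(v,m)&=-\lambda P(v)(v-m)-\frac{\sigma^2}{2}|v-m|^2\Delta\gamma(v)\nabla\gamma(v)\,,\\
S(v,m)&=\sigma|v-m|P(v)\,.
\end{aligned}
\end{equation}
Let $B^1,\dots,B^N$ be independent Brownian motions in $\RR^d$, and let $V_0^1,\dots,V_0^N$ be i.i.d.\ with law $\rho_0\in\PP(\Gamma)$, independent of the Brownian motions. The particle system is
\begin{equation}\label{particle}
dV_t^i=b\big(V_t^i,\va(\rho_t^N)\big)dt+S\big(V_t^i,\va(\rho_t^N)\big)dB_t^i\,,\qquad \rho_t^N=\frac1N\sum_{j=1}^N\delta_{V_t^j}\,.
\end{equation}
It is compared with the mean-field dynamic, started from $\OV_0^i=V_0^i$,
\begin{equation}\label{meanfield}
d\OV_t^i=b\big(\OV_t^i,\va(\rho_t)\big)dt+S\big(\OV_t^i,\va(\rho_t)\big)dB_t^i\,,\qquad \rho_t=\law(\OV_t^i)\,,
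\end{equation}
whose law evolves on $\Gamma$ by the mean-field PDE
\begin{equation}\label{PDE}
\partial_t\rho_t=\lambda\nabla_\Gamma\cdot\big(P(v)(v-\va(\rho_t))\rho_t\big)+\frac{\sigma^2}{2}\Delta_\Gamma\big(|v-\va(\rho_t)|^2\rho_t\big)\,.
\end{equation}
The main result of Ref.~\cite{FHPS}, Theorem 3.1 there, states that for locally Lipschitz $\EE$
\begin{equation}\label{goal}
\max_{1\le i\le N}\BE\big[|V_t^i-\OV_t^i|^2\big]\le CT\big(1+CTe^{CT}\big)\frac1N\,,\qquad 0\le t\le T\,,
\end{equation}
with $C$ independent of $N$ and $T$. We prove \eqref{goal} together with the well-posedness results on which it rests.

Let us recall the known arguments. In Ref.~\cite{FHPS} the cost is regularized on $\RR^d$, and the consensus point is estimated three times: for particle configurations, in Wasserstein distance, and for i.i.d.\ samples. The mean-field dynamic is constructed by compactness and the Leray--Schauder theorem. Its uniqueness needs one Gronwall argument, and \eqref{goal} needs another, along the lines of Sznitman \cite{Sz}. The scheme of a stability lemma, a sampling lemma and a coupling estimate has since been developed for unconstrained CBO and its variants \cite{GHV,GHKV,Haug}. Baldi \cite{Baldi} treats the well-posedness of the unconstrained mean-field equation by truncation. For bounded domains with reflection, Hinds, Sharma and Tretyakov \cite{HST} use a contraction on laws of paths, followed by a separate coupling estimate. On $\Gamma$ one could also extend and truncate the coefficients and then quote McKean's theorem \cite[Theorem 3.1]{CD}. This moves the fixed point argument and the coupling estimate into the quoted theory.

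Here a single estimate gives both the construction and the limit. We prescribe a path $\xi$, possibly random, let each particle be attracted by $\xi$, and call $\TT_N\xi$ the path of the resulting consensus point. In a weighted $L^2$ norm, $\TT_N$ contracts by a factor $1/2$. Its fixed point $\xi^N$ solves \eqref{particle}, and the same bound with an expectation in place of the average gives the consensus path $\oxi$ of \eqref{meanfield}. As for any such contraction,
\[
\|\xi^N-\oxi\|\le2\,\|\TT_N\oxi-\oxi\|\,.
\]
The right-hand side involves only independent particles, so it is bounded by computing a variance. Thus we compare two trajectories only once, and one identity replaces the three estimates of the consensus point. We need no regularized cost, no metric on measures and no compactness argument. Besides It\^o's formula, the proof of \eqref{goal} quotes only Banach's fixed point theorem and the solvability of ordinary SDEs with Lipschitz coefficients.

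The ingredients have precedents. Deterministic consensus paths are the unknown of the Leray--Schauder argument in Refs.~\cite{CCTT,FHPS}. Our proof that particles stay on $\Gamma$ is a condensed form of the one in Ref.~\cite{FHPS}; see Ref.~\cite{BCC} for the sphere. Centering a weighted mean, as in \eqref{center} below, is a standard device for particle approximations \cite{DM}, and Choi, Lee and Song \cite{CLS} use it for CBO. The exponential weight, which does the work of Gronwall's lemma, goes back to Bielecki \cite{Bi}. Closest in spirit is the method of Tanaka \cite{Ta}, developed in Refs.~\cite{CDFM,CD2}, which obtains mean-field limits from the continuity of a fixed point in its data. That method is pathwise and is designed for additive noise. Our contraction acts on adapted consensus paths, which accommodates the multiplicative noise in \eqref{particle}.

Section~\ref{sec:wp} contains the contraction estimate and the well-posedness results, and Section~\ref{sec:mf} deduces the mean-field limit. The results on ordinary SDEs that we quote are stated in the Appendix.

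\section{Well-posedness}\label{sec:wp}

The following hypothesis is in force throughout.
\begin{assu}\label{assu}
The cost $\EE:\RR^d\to[0,\infty)$ is locally Lipschitz.
\end{assu}
Let $L$ be a Lipschitz constant of $\EE$ on $\Gamma$. Let $K$ be the convex hull of $\Gamma$, a compact set which contains $\va(\mu)$ for all $\mu\in\PP(\Gamma)$. We set
\[
D=\operatorname{diam}K=\operatorname{diam}\Gamma\,,\qquad A=e^{\alpha(\max_\Gamma\EE-\min_\Gamma\EE)}\,,\qquad \ell=A(1+\alpha LD)\,.
\]
For matrices we write $M:M'=\operatorname{Tr}(M^TM')$ and $|M|^2=M:M$. Since $\gamma\in\mathcal C^3(\OG)$, the coefficients \eqref{coef} are locally Lipschitz on $\OG\times\RR^d$. They are therefore Lipschitz on the compact set $\Gamma\times K$, with constants $L_b,L_S>0$. With $\Lambda=2L_b+L_S^2$, which depends only on $\Gamma$, $\lambda$ and $\sigma$, we have
\begin{equation}\label{lip}
2(v-u)\cdot\big(b(v,m)-b(u,n)\big)+|S(v,m)-S(u,n)|^2\le\Lambda\big(|v-u|^2+|m-n|^2\big)
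\end{equation}
for $u,v\in\Gamma$ and $m,n\in K$.

Fix $T>0$ and any filtration $(\mathcal F_t)$, satisfying the usual conditions, for which $(B^1,\dots,B^N)$ is a Brownian motion and the $V_0^i$ are $\mathcal F_0$-measurable. Solutions of SDEs are understood to be continuous and adapted. We use the norm
\begin{equation}\label{norm}
\|\xi\|^2=\int_0^Te^{-\beta t}\,\BE\big[|\xi_t|^2\big]dt\,,\qquad \beta=\Lambda(1+4\ell^2)\,.
\end{equation}
Let $\XX$ be the set of progressively measurable $K$-valued processes on $[0,T]$, identified when they agree $dt\otimes d\mathbb P$-a.e. As a closed subset of an $L^2$ space, $\XX$ is complete.

\subsection{Well-posedness for the interacting particle system \eqref{particle}}

The first lemma contains all that we need about the consensus point.

\begin{lemma}\label{lem:center}
For every $\nu\in\PP(\Gamma)$ there is an $\ell$-Lipschitz function $f_\nu:\Gamma\to\RR^d$, with $|f_\nu|\le\ell D$ and $\int f_\nu\,d\nu=0$, such that
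\[
|\va(\mu)-\va(\nu)|\le\Big|\int f_\nu\,d\mu-\int f_\nu\,d\nu\Big|\qquad\text{for all }\mu\in\PP(\Gamma)\,.
\]
\end{lemma}
\begin{proof}
On $\Gamma$, the rescaled weight $w=e^{\alpha(\max_\Gamma\EE-\EE)}$ takes values in $[1,A]$ and is $\alpha LA$-Lipschitz. Put $f_\nu(v)=w(v)(v-\va(\nu))$. Since $|v-\va(\nu)|\le D$, this function is bounded by $AD\le\ell D$ and is Lipschitz with constant $A+\alpha LAD=\ell$. By the definition of the consensus point,
\begin{equation}\label{center}
\va(\mu)-\va(\nu)=\frac{\int f_\nu\,d\mu}{\int w\,d\mu}\,.
\end{equation}
The choice $\mu=\nu$ gives $\int f_\nu\,d\nu=0$, and the inequality follows from $w\ge1$.
\end{proof}

The second lemma concerns one particle attracted by a prescribed process $\xi$:
\begin{equation}\label{driven}
dX_t=b(X_t,\xi_t)\,dt+S(X_t,\xi_t)\,dB_t^i\,,\qquad X_0=V_0^i\,.
\end{equation}

\begin{lemma}\label{lem:driven}
Every solution of \eqref{driven} stays on $\Gamma$, whether or not $\xi$ takes values in $K$. For $\xi\in\XX$ there is a unique solution, denoted by $X^i[\xi]$. For $\xi,\eta\in\XX$ it holds that
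\begin{align}
\|X^i[\xi]-X^i[\eta]\|&\le\frac1{2\ell}\,\|\xi-\eta\|\,,\label{half}\\
\BE\big[|X_T^i[\xi]-X_T^i[\eta]|^2\big]&\le\Lambda e^{\beta T}\|\xi-\eta\|^2\,.\label{final}
\end{align}
\end{lemma}
\begin{proof}
Choose $\delta>0$ such that the compact strip $\{\dist(\cdot,\Gamma)\le\delta\}$ lies in $\OG$, and $\chi\in\mathcal C_c^\infty(\OG)$ equal to $1$ on this strip. By the truncated equation we mean \eqref{driven} with the coefficients $\chi(v)b(v,m)$ and $\chi(v)S(v,m)$, extended by zero.

$\bullet$ \textit{Step 1: Invariance.} Differentiating $|\nabla\gamma|^2=1$ gives $\nabla^2\gamma\,\nabla\gamma=0$, hence $P:\nabla^2\gamma=\Delta\gamma$. Together with $P\nabla\gamma=0$ and $PP^T=P$, this shows that on $\OG\times\RR^d$
\[
S^T\nabla\gamma=0\,,\qquad b\cdot\nabla\gamma+\tfrac12SS^T:\nabla^2\gamma=0\,.
\]
Let $X$ solve either \eqref{driven} or the truncated equation, and let $\tau$ be the first time at which $\dist(X_t,\Gamma)=\delta$. By It\^o's formula, $\gamma(X_{t\wedge\tau})=0$ for all $t$. So $\tau$ is never reached, and $X$ stays on $\Gamma$. In particular the two equations have the same solutions.

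$\bullet$ \textit{Step 2: Existence and uniqueness.} The truncated coefficients are bounded and Lipschitz on $\RR^d\times K$, so Theorem~\ref{thm:ito} applies when $\xi\in\XX$.

$\bullet$ \textit{Step 3: Stability.} Let $Z=X^i[\xi]-X^i[\eta]$ and apply It\^o's formula to $e^{-\beta t}|Z_t|^2$. The stochastic integral has a bounded integrand, hence mean zero, and \eqref{lip} gives
\[
e^{-\beta T}\BE\big[|Z_T|^2\big]+(\beta-\Lambda)\|Z\|^2\le\Lambda\|\xi-\eta\|^2\,.
\]
Since $\beta-\Lambda=4\ell^2\Lambda$, both estimates follow.
\end{proof}

We now define $\TT_N:\XX\to\XX$ by
\[
(\TT_N\xi)_t=\va\Big(\frac1N\sum_{i=1}^N\delta_{X_t^i[\xi]}\Big)\,.
\]
Lemma~\ref{lem:center}, applied to two empirical measures, gives
\[
|(\TT_N\xi)_t-(\TT_N\eta)_t|\le\frac\ell N\sum_{i=1}^N|X_t^i[\xi]-X_t^i[\eta]|\,.
\]
Taking norms and using \eqref{half}, we obtain the contraction estimate
\begin{equation}\label{contraction}
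\|\TT_N\xi-\TT_N\eta\|\le\tfrac12\|\xi-\eta\|\,.
\end{equation}

\begin{theorem}\label{thm:particle}
The particle system \eqref{particle} has a pathwise unique strong solution, and it stays on $\Gamma$. On $[0,T]$ it is given by $V^i=X^i[\xi^N]$, where $\xi^N$ is the unique fixed point of $\TT_N$.
\end{theorem}
\begin{proof}
By Banach's theorem $\TT_N$ has a unique fixed point $\xi^N$, and the identity $\xi^N=\TT_N\xi^N$ says that the $X^i[\xi^N]$ solve \eqref{particle}. Conversely, the components of any solution of \eqref{particle} satisfy \eqref{driven} with $\xi_t=\va(\rho_t^N)$. By Lemma~\ref{lem:driven} they stay on $\Gamma$, so $\xi\in\XX$ and $V^i=X^i[\xi]$. Hence $\xi=\TT_N\xi$, and $\xi=\xi^N$. The solution is strong because we may take the augmented filtration generated by the data, and it is global because $T$ is arbitrary.
\end{proof}

\subsection{Well-posedness for the mean-field dynamic \eqref{meanfield}}

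Replacing the empirical measure by the law, we define $\TT:\XX\to\XX$ by
\[
(\TT\xi)_t=\va\big(\law(X_t^1[\xi])\big)\,.
\]
The path $\TT\xi$ is deterministic, and it is continuous by dominated convergence.

\begin{theorem}\label{thm:meanfield}
For each $i$, equation \eqref{meanfield} has a unique strong solution on $[0,T]$, namely $\OV^i=X^i[\oxi]$, where $\oxi$ is the unique fixed point of $\TT$. These processes are i.i.d.\ and stay on $\Gamma$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:center} gives $|(\TT\xi)_t-(\TT\eta)_t|\le\ell\,\BE\big[|X_t^1[\xi]-X_t^1[\eta]|\big]$. By Jensen's inequality and \eqref{half}, $\TT$ also satisfies \eqref{contraction}. It therefore has a unique fixed point $\oxi$, which is deterministic. For deterministic $\xi\in\XX$ the processes $X^i[\xi]$ are i.i.d.\ strong solutions of \eqref{driven} by Theorem~\ref{thm:ito}. Thus each $X^i[\oxi]$ solves \eqref{meanfield}. Conversely, any solution $\OV^i$ stays on $\Gamma$ by Lemma~\ref{lem:driven}, so it equals $X^i[\xi]$ for the deterministic path $\xi_t=\va(\law(\OV_t^i))$. Then $\xi=\TT\xi$, and $\xi=\oxi$.
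\end{proof}

\subsection{Well-posedness for the PDE \eqref{PDE}}

This subsection identifies the limit equation and is not needed for \eqref{goal}. For $\varphi\in\mathcal C_c^\infty(\RR^d)$ one has on $\Gamma$ the formulas $\nabla_\Gamma\varphi=P\nabla\varphi$ and $\Delta_\Gamma\varphi=P:\nabla^2\varphi-\Delta\gamma\,\nabla\gamma\cdot\nabla\varphi$. Hence
\[
b\cdot\nabla\varphi+\tfrac12SS^T:\nabla^2\varphi=-\lambda P(v)(v-m)\cdot\nabla_\Gamma\varphi+\frac{\sigma^2}2|v-m|^2\Delta_\Gamma\varphi\,.
\]
So a weakly continuous curve $(\mu_t)$ in $\PP(\Gamma)$ is a weak solution of \eqref{PDE} exactly when it solves the linear Fokker--Planck equation of the truncated form of \eqref{driven}, with $\xi_t=\va(\mu_t)$. By It\^o's formula, $\rho_t=\law(\OV_t^1)$ is such a curve. If $(\mu_t)$ is another one with $\mu_0=\rho_0$, then Theorems~\ref{thm:super} and~\ref{thm:ito} give $\mu_t=\law(X_t^1[\xi])$. Thus $\xi=\TT\xi$, and $\mu_t=\rho_t$.

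\section{Mean-field limit}\label{sec:mf}

It remains to measure how far $\oxi$ is from being a fixed point of $\TT_N$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{assu} hold and let $T>0$. Let $(V^i)_{i\le N}$ and $(\OV^i)_{i\le N}$ solve \eqref{particle} and \eqref{meanfield} with the same initial data and Brownian motions. Then for $0\le t\le T$
\begin{equation}\label{main}
\max_{1\le i\le N}\BE\big[|V_t^i-\OV_t^i|^2\big]\le\frac{D^2\,(e^{\beta t}-1)}{N}\,,
\end{equation}
with $\beta$ as in \eqref{norm}. In particular \eqref{goal} holds with $C=\beta\max\{1,D^2\}$.
\end{theorem}

\begin{remark}
The empirical measure converges at the same rate. If $\phi:\Gamma\to\RR$ is $1$-Lipschitz, the i.i.d.\ variables $\phi(\OV_t^i)$ have variance at most $D^2$. Adding and subtracting their average, we get from \eqref{main}
\[
\BE\Big[\Big|\int\phi\,d\rho_t^N-\int\phi\,d\rho_t\Big|^2\Big]\le\frac{2D^2(e^{\beta t}-1)}N+\frac{2D^2}N=\frac{2D^2e^{\beta t}}N\,.
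\]
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $T$ is arbitrary and $\beta$ does not depend on it, it suffices to prove \eqref{main} at $t=T$. From $\xi^N=\TT_N\xi^N$ and \eqref{contraction} we get $\|\xi^N-\oxi\|\le\frac12\|\xi^N-\oxi\|+\|\TT_N\oxi-\oxi\|$, that is,
\begin{equation}\label{defect}
\|\xi^N-\oxi\|\le2\,\|\TT_N\oxi-\oxi\|\,.
\end{equation}
Now $\oxi_t=\va(\rho_t)$, while $(\TT_N\oxi)_t$ is the consensus point of the i.i.d.\ sample $\OV_t^1,\dots,\OV_t^N$ from $\rho_t$. We apply Lemma~\ref{lem:center} with $\nu=\rho_t$. The vectors $f_{\rho_t}(\OV_t^j)$ are independent, centered and bounded by $\ell D$, so
\begin{equation}\label{variance}
\BE\big[|(\TT_N\oxi)_t-\oxi_t|^2\big]\le\BE\Big[\Big|\frac1N\sum_{j=1}^Nf_{\rho_t}(\OV_t^j)\Big|^2\Big]\le\frac{\ell^2D^2}N\,.
\end{equation}
Since $V^i=X^i[\xi^N]$ and $\OV^i=X^i[\oxi]$, the estimates \eqref{final}, \eqref{defect} and \eqref{variance} give
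\[
\BE\big[|V_T^i-\OV_T^i|^2\big]\le\Lambda e^{\beta T}\,\frac{4\ell^2D^2}N\int_0^Te^{-\beta t}dt=\frac{4\ell^2\Lambda}\beta\cdot\frac{D^2(e^{\beta T}-1)}N\,.
\]
As $4\ell^2\Lambda\le\beta$, this proves \eqref{main}. Finally, \eqref{goal} follows from $e^x-1\le xe^x\le x(1+xe^x)$ for $x\ge0$.
\end{proof}

\begin{remark}
The constant $C$ depends only on $\Gamma$, $\lambda$, $\sigma$, $\alpha$, $L$ and $A$, and it increases with $L$ and $A$. The regularized cost of Ref.~\cite{FHPS} agrees with $\EE$ on $\Gamma$, so its Lipschitz constant is an admissible $L$, and the constant $C_{\alpha,\tilde\EE}$ used there is at least $A$. Hence Theorem~\ref{thm:main} contains \cite[Theorem 3.1]{FHPS}, including the stated dependence of the constant.

We also recover the dependence on the dimension noted there for the unit sphere. On the sphere $D=2$, $\nabla\gamma(v)=v$, $\Delta\gamma=|P|^2=d-1$ and $|P(v)-P(u)|\le2|v-u|$. So one can take $\Lambda\le c\,(\lambda+\sigma^2(d-1))$ with an absolute constant $c$, and $C$ grows at most linearly in $d$ when the other parameters are fixed.
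\end{remark}

\section{Conclusions}

Taking the consensus path as the unknown turns the particle system and the mean-field dynamic into two fixed point problems in the same space. One contraction estimate solves both, and it bounds the distance between their solutions by a sampling error. Compactness of $\Gamma$ is essential to the argument, since it makes $\Lambda$, $\ell$ and $D$ finite. As in the original theorem, the bound grows exponentially in time. Unbounded domains and bounds uniform in time require further ideas, for which we refer to Refs.~\cite{GHV,GHKV}.

\section{Appendix}

Both statements concern an ordinary SDE in $\RR^d$, without interaction:
\begin{equation}\label{sde}
dX_t=F_t(X_t)\,dt+G_t(X_t)\,dB_t\,,\qquad 0\le t\le T\,.
\end{equation}
For the first one see \cite[Theorem 1.3.15]{Pham} and \cite[Sections 5.2 and 5.3]{KS}.

\begin{theorem}[It\^o's existence and uniqueness theorem]\label{thm:ito}
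Let $F_t(x)$ and $G_t(x)$ be bounded, progressively measurable for each $x$, and Lipschitz in $x$ uniformly in $(t,\omega)$. For every bounded $\mathcal F_0$-measurable $X_0$, equation \eqref{sde} has a continuous adapted solution, unique up to indistinguishability. If $F$ and $G$ are deterministic, the solution is adapted to the augmented filtration generated by $X_0$ and $B$, and its law is determined by $F$, $G$ and the law of $X_0$.
\end{theorem}

The second one is \cite[Theorem 2.6]{Fi}, combined with the equivalence between martingale problems and weak solutions \cite[Section 5.4]{KS}. We use it only for the uniqueness of solutions to \eqref{PDE}.

\begin{theorem}[Superposition principle]\label{thm:super}
Let $F$ and $G$ be deterministic, bounded and Borel. Let $(\mu_t)$ be a weakly continuous curve in $\PP(\RR^d)$ such that
\[
\int\varphi\,d\mu_t=\int\varphi\,d\mu_0+\int_0^t\!\!\int\Big(F_s\cdot\nabla\varphi+\tfrac12G_sG_s^T:\nabla^2\varphi\Big)d\mu_s\,ds
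\]
for all $\varphi\in\mathcal C_c^\infty(\RR^d)$ and $t\in[0,T]$. Then on some filtered probability space \eqref{sde} has a solution with $\law(X_t)=\mu_t$ for all $t\in[0,T]$.
\end{theorem}

\end{document}
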